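# How Many Strings Can Be Predicted Better than by Compression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov complexity gives rise to a natural forecaster, the Bayes mixture of all finite strings with weights $2^{-\mathrm{KP}}$. This forecaster is designed for the logarithmic loss, whereas predictive complexity uses a separate universal algorithm for each loss function. Consider any computable proper loss whose entropy is twice continuously differentiable on $[0,1]$, such as the square loss. We show that there is *no* binary string of length $n$ whose predictive complexity falls below the loss of the mixture by more than $O(\sqrt n\log n)$. For some mixtures of this type a gap of order $\sqrt n$ does occur. We also show that, up to an explicit error, the loss of the mixture on an individual string is the derivative of predictive complexity with respect to the game, taken at the logarithmic game. It follows that all forecasters that explain a string without inside information, computable or not, issue asymptotically the same histogram of forecasts.

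## 1 Introduction

A forecaster reads a binary string from left to right. Before each bit it announces a probability, and afterwards it is charged according to a loss function. Predictive complexity $\mathcal K(\boldsymbol x)$ [VW98] is the total charge on $\boldsymbol x$ of an idealised universal algorithm for that loss function. For the logarithmic loss it is a variant of Kolmogorov complexity.

Kalnishkan, Vovk, and Vyugin [KVV05] counted the strings on which $\mathcal K$ beats the trivial minimax strategy by a margin $m$, and found that their fraction decays exponentially in $m$. This paper replaces the trivial strategy by the forecaster that compression provides, a universal Bayes mixture $\xi$. The question then becomes a test of the theory itself: on how many strings does it pay to have a universal algorithm tailored to the loss function?

For smooth proper losses the answer is none, once $m$ exceeds $C\sqrt n\ln n$ (Theorem 1). No assumption is made about the origin of the string. Behind this is a formula (Theorem 2). If $\varepsilon$ times a smooth loss is added to the logarithmic loss, then, for fixed small $\varepsilon=\pm1/k$, the resulting predictive complexity is

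$$\mathcal K_\varepsilon(\boldsymbol x)=\mathrm{KM}(\boldsymbol x)+\varepsilon\,\mathrm{Loss}_\xi(\boldsymbol x)+O(n\varepsilon^2\ln k+\ln n)+O_\varepsilon(1). \tag{1}$$

Here KM is the negative logarithm of the a priori semimeasure. The formula also implies that every string has an essentially unique distribution of 'true' forecasts (Theorem 3).

Classical guarantees for universal mixtures under general losses concern data drawn from a computable measure [Sol78, Hut03]. The recent regret bound of [EHS26] is for the logarithmic loss, and other losses are left there for future work. Prediction of selected bits is studied in [LHG11, BK26]. Forecasters serving many losses at once can be specially designed [KLST23, LLR26], but this says nothing about the Bayes mixture. Linear inequalities between predictive complexities are described in [Kal02].

The closest result is due to Vovk [Vov15]: a *computable* forecaster that is optimal on a sequence for the logarithmic loss is also optimal for computable smooth proper mixable losses. Such an argument bets against the forecaster, and it breaks down for $\xi$, whose forecasts are only computable in the limit. The obstacle is real. Universal forecasts can fail to converge on random sequences [HM07], and the on-line complexities of the odd and even bits can add up to linearly more than the complexity of the string [Bau14]. We overcome it with a supermartingale that controls all the approximations to $\xi$ simultaneously.

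Sect. 2 gives the definitions, Sect. 3 states and discusses the results, and Sect. 4 proves them.

## 2 Preliminaries

Let $\mathbb B=\{0,1\}$. Bold letters denote strings, $\Lambda$ is the empty string, and $\boldsymbol x^{(i)}$ is the prefix of $\boldsymbol x$ of length $i$. For $p\in[0,1]$ we write $p_1=p$ and $p_0=1-p$. Prefix complexity is denoted by KP, the a priori semimeasure by M, and $\mathrm{KM}=-\ln\mathrm M$ (see [LV97]; we use natural logarithms for KM).

### 2.1 Scoring Rules and Superloss Processes

We allow the loss to depend on the past $\boldsymbol u\in\mathbb B^*$. Let $f_{\boldsymbol u}\in C^2[0,1]$ satisfy $|f_{\boldsymbol u}|,|f'_{\boldsymbol u}|,|f''_{\boldsymbol u}|\le1$, with $f_{\boldsymbol u}$ and $f'_{\boldsymbol u}$ computable uniformly in $\boldsymbol u$. The *smooth scoring rule* with entropies $f_{\boldsymbol u}$ is given by Savage's formula [Sav71]

$$\lambda_{\boldsymbol u}(\omega,p)=f_{\boldsymbol u}(p)+(\omega-p)f'_{\boldsymbol u}(p).$$

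It is *proper* if all $f_{\boldsymbol u}$ are concave. The bound 1 is only a choice of scale; for instance, $f(p)=p(1-p)/2$ gives half the square loss $(\omega-p)^2$. We often omit $\boldsymbol u$. The identity $\partial_p\lambda=(\omega-p)f''(p)$ and Taylor's formula give

$$\sum_\omega p_\omega\,\partial_p\lambda(\omega,p)=0, \tag{2}$$

$$|\lambda(\omega,p)-\lambda(\omega,q)|\le|p-q|,\qquad \Big|\sum_\omega p_\omega\big(\lambda(\omega,p)-\lambda(\omega,q)\big)\Big|\le\frac{(p-q)^2}2. \tag{3}$$

A *superloss process* for a loss function $\ell$ is a function $L:\mathbb B^*\to(-\infty,+\infty]$, semi-computable from above, such that $L(\Lambda)=0$ and

$$\forall\boldsymbol u\ \exists p\ \forall\omega:\quad L(\boldsymbol u\omega)\ge L(\boldsymbol u)+\ell_{\boldsymbol u}(\omega,p). \tag{4}$$

A family of such processes is *uniform* if it is semi-computable from above jointly in the string and the index. A uniform family $L(\cdot\mid\boldsymbol y)$ indexed by strings is a *conditional superloss process*. Predictive complexity is a superloss process that is least up to an additive constant, and conditional predictive complexity is defined likewise.

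We call $\varepsilon$ *admissible* if $\varepsilon=\pm1/k$ for an integer $k\ge128$. The *perturbed game* $\mathfrak G_\varepsilon$ has the loss function

$$\lambda^\varepsilon_{\boldsymbol u}(\omega,p)=-\ln p_\omega+\varepsilon\lambda_{\boldsymbol u}(\omega,p).$$

Its elementary properties, including mixability, are proved in Appendix B.

### 2.2 Forecasters and Universal Mixtures

A *forecaster* is any map $F$ from strings to $[0,1]$; it need not be computable. Put

$$\mathrm{Loss}_F(\boldsymbol x)=\sum_{i=1}^{|\boldsymbol x|}\lambda_{\boldsymbol x^{(i-1)}}\big(x_i,F(\boldsymbol x^{(i-1)})\big),$$

and let $P_F$ be the probability measure whose conditional probabilities of 1 are given by $F$. The loss of $F$ in $\mathfrak G_\varepsilon$ is $\mathrm{Loss}^\varepsilon_F=-\ln P_F+\varepsilon\,\mathrm{Loss}_F$.

A *measure* is a function with $Q(\boldsymbol u)=Q(\boldsymbol u0)+Q(\boldsymbol u1)$; its total mass need not be 1. A positive measure defines the forecaster $Q(\boldsymbol u1)/Q(\boldsymbol u)$. We denote its loss by $\mathrm{Loss}_Q$ and put

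$$\Phi^\varepsilon_Q(\boldsymbol x)=-\ln Q(\boldsymbol x)+\varepsilon\,\mathrm{Loss}_Q(\boldsymbol x).$$

A *universal mixture* is a measure $\xi$, semi-computable from below, such that $\xi(\Lambda)\le1$ and $\xi(\boldsymbol x)\ge\mathrm M(\boldsymbol x)/(|\boldsymbol x|+2)^c$ for some constant $c$. The basic example is

$$\xi(\boldsymbol u)=\sum\big\{2^{-\mathrm{KP}(\boldsymbol y)}\ \big|\ \boldsymbol u\text{ is a prefix of }\boldsymbol y000\ldots\big\}. \tag{5}$$

## 3 Main Results and Discussion

Throughout, $n=|\boldsymbol x|\ge2$ and

$$\Delta(n,d)=\sqrt{n\,(d+\ln n)\ln n}.$$

**Theorem 1 (Unpredictability Relative to a Universal Mixture)** *Let $\xi$ be a universal mixture, $\lambda$ a proper smooth scoring rule, and $L$ a conditional superloss process for $\lambda$. There is a constant $C$ such that for all $\boldsymbol x$ and $\boldsymbol y$*

$$\mathrm{Loss}_\xi(\boldsymbol x)\le L(\boldsymbol x\mid\boldsymbol y)+C\,\Delta(n,\mathrm{KP}(\boldsymbol y)).$$

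In particular, if $\lambda$ specifies conditional predictive complexity $\mathcal K$, there is $C'$ such that

$$\{\boldsymbol x\in\mathbb B^n\mid\mathcal K(\boldsymbol x\mid m)\le\mathrm{Loss}_\xi(\boldsymbol x)-m\}=\varnothing\quad\text{for all integers } m\ge C'\sqrt n\ln n.$$

This is the set counted in [KVV05], with the trivial strategy replaced by $\xi$.

Since the loss may depend on the past, it can be switched off outside a computably selected set of trials. Thus $\xi$ competes with every computable strategy on the selected bits, whatever the other bits are. This covers prediction with side information written into the string. The error term is still measured in the full length $n$.

**Theorem 2 (Derivative of Predictive Complexity)** *Let $\xi$ be a universal mixture and $\lambda$ a smooth scoring rule. For admissible $\varepsilon=\pm1/k$ put $r(n,k)=nk^{-2}\ln k+\ln(nk)$.*

*(i) There are a uniform family $L^*_\varepsilon$ of superloss processes for the games $\mathfrak G_\varepsilon$ and a constant $C$ such that, for all $\boldsymbol x$ and admissible $\varepsilon$,*

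$$L^*_\varepsilon(\boldsymbol x)\le\mathrm{KM}(\boldsymbol x)+\varepsilon\,\mathrm{Loss}_\xi(\boldsymbol x)+C\,r(n,k).$$

*(ii) For every uniform family $L_\varepsilon$ of superloss processes for these games there is a constant $C$ such that, for all $\boldsymbol x$ and admissible $\varepsilon$,*

$$L_\varepsilon(\boldsymbol x)\ge\mathrm{KM}(\boldsymbol x)+\varepsilon\,\mathrm{Loss}_\xi(\boldsymbol x)-C\,r(n,k).$$

In (ii) the family affects only an additive constant, as the proof shows. So the two parts give (1) for any version $\mathcal K_\varepsilon$ of predictive complexity for $\mathfrak G_\varepsilon$. The term $\mathrm{Loss}_\xi(\boldsymbol x)$ is linear in the scoring rule. Hence predictive complexity is additive to first order around the logarithmic game, uniformly over all strings, although the example of [Bau14] shows that on-line complexities need not be additive in the large.

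The next theorem uses the uniform randomness deficiency $\mathbf d(\boldsymbol x\mid F)$ (Appendix A). We say that $F$ *explains $\boldsymbol x$ with slack $d\ge0$* if

$$\mathbf d(\boldsymbol x\mid F)\le d\qquad\text{and}\qquad-\ln P_F(\boldsymbol x)\ge\mathrm{KM}(\boldsymbol x)-d.$$

The first condition says that $\boldsymbol x$ is typical for $F$. The second says that $F$ has no inside information that lets it beat universal compression.

**Theorem 3 (The Forecast Law of a String)** *Let $\xi$ be a universal mixture and $\lambda$ a smooth scoring rule. There is a constant $C$ such that for every $\boldsymbol x$:*

*(i) Some forecaster explains $\boldsymbol x$ with slack $C\ln n$.*

*(ii) If $F$ explains $\boldsymbol x$ with slack $d$, then both $\mathrm{Loss}_F(\boldsymbol x)$ and $\sum_{i=0}^{n-1}f_{\boldsymbol x^{(i)}}(F(\boldsymbol x^{(i)}))$ differ from $\mathrm{Loss}_\xi(\boldsymbol x)$ by at most $C\Delta(n,d)$.*

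Take $f(p)$ proportional to $p^j$. All forecasters explaining $\boldsymbol x$ with slack $o(n/\ln n)$ then have forecast histograms whose $j$-th moments agree up to $o(1)$. Dawid [Daw85] proved asymptotic agreement of computable calibrated forecasters, but a given sequence may admit none. Theorem 3 applies to every string.

The power of $n$ in Theorem 1 cannot be lowered.

**Proposition 4** *For the square loss there are a universal mixture $\xi$, a computable forecaster $F$, and infinitely many $\boldsymbol x$ with $\mathrm{Loss}_\xi(\boldsymbol x)\ge\mathrm{Loss}_F(\boldsymbol x)+\sqrt{|\boldsymbol x|}/2$.*

Games that are not smooth, such as the absolute-loss game, are covered with a weaker error term. Recall that a superprediction is a pair dominating $(\ell(0,\gamma),\ell(1,\gamma))$ for some $\gamma$.

**Corollary 5** *Let $\ell:\mathbb B\times[0,1]\to[0,\infty)$ be continuous, with a convex set of superpredictions, and let $\delta>0$. There is a map $\gamma:[0,1]\to[0,1]$ with the following property. For every universal mixture $\xi$ and every superloss process $L$ for $\ell$, applying $\gamma$ to the forecasts of $\xi$ gives $\ell$-loss at most $L(\boldsymbol x)+\delta n+O(\sqrt n\ln n)$.*

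Two limitations should be noted. A factor $\ln n$ separates Theorem 1 from Proposition 4. Also, the proofs use the additivity of $\xi$, and we make no claim about the forecasts obtained by normalising the semimeasure M step by step.

## 4 Proofs of the Main Theorems

We first derive the theorems from Lemma 9, a statement about prediction with expert advice that involves no computability. The lemma is proved in Sects. 4.1 and 4.2.

A *chain* on $\mathbb B^n$ is a family of measures $Q_t$, $t\in[0,1]$, such that $Q_1(\Lambda)\le1$ and each function $t\mapsto Q_t(\boldsymbol x)$, $\boldsymbol x\in\mathbb B^n$, is positive, non-decreasing, continuous, and piecewise linear. Lemma 9 says that if $Q_0\ge e^{-an}$ on $\mathbb B^n$, then a single forecaster $F$ satisfies

$$\mathrm{Loss}^\varepsilon_F(\boldsymbol x)\le\min_t\Phi^\varepsilon_{Q_t}(\boldsymbol x)+C_a(nk^{-2}+1)\ln k\qquad\text{for all }\boldsymbol x\in\mathbb B^n. \tag{6}$$

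The constant $C_a$, which we take to be an integer, depends only on $a$.

**PROOF of Theorem 2** (i) Choose an integer $a$ with $\xi(\boldsymbol x)\ge2^{-a|\boldsymbol x|}$ for all non-empty $\boldsymbol x$. Fix $n$ and $\varepsilon$. For $\boldsymbol x\in\mathbb B^n$ compute rationals $\xi_s(\boldsymbol x)\uparrow\xi(\boldsymbol x)$, starting from $2^{-an}$, and extend $\xi_s$ to shorter strings by summation. Since $\xi$ is additive, $\Phi^\varepsilon_{\xi_s}(\boldsymbol x)\to\Phi^\varepsilon_\xi(\boldsymbol x)$. Define

$$W_s(\boldsymbol x)=\min_{s'\le s}\Phi^\varepsilon_{\xi_{s'}}(\boldsymbol x)+C_a(nk^{-2}+1)\ln k\qquad(|\boldsymbol x|=n),$$

$$W_s(\boldsymbol u)=\max_p\min_\omega\big(W_s(\boldsymbol u\omega)-\lambda^\varepsilon_{\boldsymbol u}(\omega,p)\big)\qquad(|\boldsymbol u|<n).$$

Linear interpolation turns $\xi_0,\ldots,\xi_s$ into a chain. For the forecaster $F$ in (6), backward induction gives $W_s\ge\mathrm{Loss}^\varepsilon_F$, so $W_s(\Lambda)\ge0$.

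The functions $W_s$ are uniformly computable and decrease to a finite limit $W$. The limit satisfies the same recursion, and $W(\Lambda)\ge0$. Reset $W(\Lambda)$ to 0 and continue beyond length $n$ with the forecast $1/2$. This gives a superloss process $L_{\varepsilon,n}$, uniformly in $\varepsilon$ and $n$. By Lemma 11(c),

$$L^*_\varepsilon=-2\ln\sum_{n\ge1}\frac{e^{-L_{\varepsilon,n}/2}}{n(n+1)}$$

is a uniform family of superloss processes. On $\mathbb B^n$ it is at most $\Phi^\varepsilon_\xi+O(r(n,k))$. It remains to note that $-\ln\xi\le\mathrm{KM}+O(\ln n)$.

(ii) By (4) and Lemma 11(a), $\mu_\varepsilon=\exp(-(L_\varepsilon+L^*_{-\varepsilon})/2)$ is a semimeasure. So is $\sum_\varepsilon\varepsilon^2\mu_\varepsilon$, and this sum is semi-computable from below. Therefore

$$L_\varepsilon+L^*_{-\varepsilon}\ge2\,\mathrm{KM}-4\ln k-O(1).$$

Now apply (i) to $-\varepsilon$. □

The next two proofs use the following observation, in which $d\ge 0$:

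$$\text{if } Z=O(n)\text{ and } Z/k\le O(d+r(n,k))\text{ for all }k\ge128,\text{ then } Z\le O(\Delta(n,d)). \tag{7}$$

This is trivial when $d+\ln n>n$. Otherwise take $k=128+\lceil\sqrt{n\ln n/(d+\ln n)}\,\rceil$.

**PROOF of Theorem 1** Let $\varepsilon=1/k$. Propriety, (3), and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give

$$\sum_\omega q_\omega\exp\big(\varepsilon\lambda(\omega,q)-\varepsilon\lambda(\omega,p)\big)\le1+\varepsilon^2 .$$

Hence $\exp(-L^*_{-\varepsilon}(\boldsymbol x)-\varepsilon L(\boldsymbol x\mid\boldsymbol y)-\varepsilon^2|\boldsymbol x|)$ is a semimeasure in $\boldsymbol x$. Mixing with the weights $\varepsilon^22^{-\mathrm{KP}(\boldsymbol y)}$, we get

$$\mathrm{KM}(\boldsymbol x)\le L^*_{-\varepsilon}(\boldsymbol x)+\varepsilon L(\boldsymbol x\mid\boldsymbol y)+O(\mathrm{KP}(\boldsymbol y)+r(n,k)).$$

By Theorem 2(i),

$$\big(\mathrm{Loss}_\xi(\boldsymbol x)-L(\boldsymbol x\mid\boldsymbol y)\big)/k\le O(\mathrm{KP}(\boldsymbol y)+r(n,k)).$$

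Apply (7) to the positive part of the difference, which is at most $n$ by (3). □

**PROOF of Theorem 3** (i) This is a finite form of the effective Frostman lemma (cf. [Rei08]). For $0\le j\le n$ let $\mathcal C_j$ be the set of forecasters with $P_F\le2^{-j}$ on $\mathbb B^n$. It is effectively compact, so the sets

$$X_j=\{\boldsymbol x\in\mathbb B^n\mid\mathbf d(\boldsymbol x\mid F)>1\text{ for all }F\in\mathcal C_j\}$$

are enumerable uniformly in $n$ and $j$. We have $|X_j|<2^j$, since otherwise the uniform distribution on $X_j$ would belong to $\mathcal C_j$ and violate the definition of a test.

Given $\boldsymbol x$, take the largest $j$ with $\boldsymbol x\notin X_j$. Either $j=n$ or $\boldsymbol x\in X_{j+1}$, and in both cases $\mathrm{KM}(\boldsymbol x)\le j\ln2+O(\ln n)$. Some $F\in\mathcal C_j$ has $\mathbf d(\boldsymbol x\mid F)\le1$, and this $F$ is as required.

(ii) By Lemma 11(a), $\exp((\mathrm{Loss}^\varepsilon_F-L^*_\varepsilon)/2)$ is a test. It is the supermartingale of [KVV05] with $F$ in place of the trivial strategy. Mixing these tests with weights $\varepsilon^2$ gives

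$$\mathrm{Loss}^\varepsilon_F(\boldsymbol x)\le L^*_\varepsilon(\boldsymbol x)+2d+O(\ln k).$$

Theorem 2(i) and the bound $-\ln P_F(\boldsymbol x)\ge\mathrm{KM}(\boldsymbol x)-d$ now yield

$$\varepsilon\big(\mathrm{Loss}_F(\boldsymbol x)-\mathrm{Loss}_\xi(\boldsymbol x)\big)\le3d+O(r(n,k))$$

for both signs of $\varepsilon$. So (7) proves the first assertion.

The difference $Z=\mathrm{Loss}_F(\boldsymbol x)-\sum_if_{\boldsymbol x^{(i)}}(F(\boldsymbol x^{(i)}))$ is a sum of $P_F$-martingale differences bounded by 1. Thus $\exp(\varepsilon Z-\varepsilon^2n)$ is a test, and $|Z|/k\le d+O(r(n,k))$. Apply (7) again. □

**PROOF of Corollary 5** We may take $\delta$ rational. The function $H(p)=\min_\gamma\sum_\omega p_\omega\ell(\omega,\gamma)$ is concave and continuous. Choose a concave polynomial $f$ with rational coefficients and $H\le f\le H+\delta$. Let $\lambda$ be its scoring rule, which is smooth and proper up to scale.

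Identify a pair $(g_0,g_1)$ with the affine function $q\mapsto\sum_\omega q_\omega g_\omega$. By convexity, the superpredictions for $\ell$ are exactly the affine functions above $H$. The pair $\lambda(\cdot,p)$ is a tangent to $f$, so it dominates $\ell(\cdot,\gamma(p))$ for some $\gamma(p)$. Conversely, every $\ell(\cdot,\gamma)+\delta$ lies above $f$, and hence above some tangent to $f$. So $L(\boldsymbol x)+\delta|\boldsymbol x|$ is a superloss process for $\lambda$, and Theorem 1 applies. □

### 4.1 The Maximal Inequality

Let $Q_t$ be a chain on $\mathbb B^b$ that ends in a probability measure $P=Q_1$. Put

$$U_{\boldsymbol u}(t)=\frac{Q_t(\boldsymbol u)}{P(\boldsymbol u)},\qquad S_{\boldsymbol u}(t)=\mathrm{Loss}_{Q_t}(\boldsymbol u)-\mathrm{Loss}_P(\boldsymbol u).$$

Probabilities and expectations refer to $\boldsymbol w\in\mathbb B^b$ drawn from $P$.

A chain can contain exponentially many essentially different forecasters, so a union bound over $t$ is of no use. The problem resembles those on maximal functions of nested sets [CK01] and on martingale transforms for the summation operator [Wen04]; we use no results from these papers. The key is identity (2), which makes the first-order effect of a trial an exact differential in $t$.

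**Lemma 6** *Suppose that $Q_0\ge e^{-R}P$ with $R\ge1$, and that $0<|\theta|\le1/(8R)$. Then*

$$\mathbf E\max_t U_{\boldsymbol w}(t)\,e^{\theta S_{\boldsymbol w}(t)}\le|\theta|^{-1}e^{3R\theta^2b}.$$

**PROOF.** At a string $\boldsymbol u$ write $U=U_{\boldsymbol u}$ and $G=e^{\theta S_{\boldsymbol u}}$. These are Lipschitz functions of $t$, and $e^{-R}\le U\le1$. Let $\varphi(z)=z(1-\ln z)$, so that $U\le\varphi(U)\le2RU$. Define

$$A=G(0)U(0)+\int_0^1G\,dU,\qquad V=\int_0^1\varphi(U)\,|dG|,\qquad Y=A+|\theta|V.$$

At the empty string $Y=1$. For every $t$,

$$U(t)G(t)=U(0)G(0)+\int_0^tG\,dU+\int_0^tU\,dG\le A+V\le Y/|\theta|.$$

It therefore suffices to show that one trial multiplies the expectation of $Y$ by at most $1+3R\theta^2$.

Let $q$ and $p=p(t)$ be the forecasts of $P$ and $Q_t$ at $\boldsymbol u$. A subscript $\omega$ on $U,G,A,V,Y$ refers to the string $\boldsymbol u\omega$. Put

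$$\delta_\omega=\lambda(\omega,p)-\lambda(\omega,q),\qquad h=\sum_\omega p_\omega\delta_\omega,\qquad D=\sum_\omega p_\omega\ln\frac{p_\omega}{q_\omega}.$$

Then $q_\omega U_\omega=p_\omega U$ and $G_\omega=Ge^{\theta\delta_\omega}$. Pinsker's inequality $D\ge2(p-q)^2$ and (3) give $|\delta_\omega|\le|p-q|$ and $|h|\le D/4$. Both functions $p_\omega U$ are non-decreasing in $t$, and therefore

$$U\,|dp|\le dU. \tag{8}$$

*The change in $A$.* By (2),

$$\sum_\omega\delta_\omega\,d(p_\omega U)=d(hU).$$

Use $e^{\theta\delta_\omega}\le1+\theta\delta_\omega+\theta^2$ and the positivity of $d(p_\omega U)$, and then integrate by parts. Since $h(1)=0$, we obtain

$$\begin{aligned}\sum_\omega q_\omega A_\omega&\le(1+\theta^2)A+\theta\Big(G(0)h(0)U(0)+\int_0^1G\,d(hU)\Big)\\&=(1+\theta^2)A-\theta\int_0^1hU\,dG\\&\le(1+\theta^2)A+\frac{|\theta|}4\int_0^1UD\,|dG|.\end{aligned} \tag{9}$$

*The change in $V$.* Let

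$$c_\omega=1-\ln U_\omega=1-\ln U-\ln(p_\omega/q_\omega)\in[1,2R].$$

Then $\sum_\omega p_\omega c_\omega=1-\ln U-D$. The inequality $p_\omega\ln(q_\omega/p_\omega)\le q_\omega-p_\omega$ implies $\sum_\omega p_\omega|\ln(p_\omega/q_\omega)|\le D+2|p-q|$. Hence

$$\Big|\sum_\omega p_\omega c_\omega\delta_\omega\Big|\le2R|h|+|p-q|\,(D+2|p-q|)\le3RD,\qquad\sum_\omega p_\omega c_\omega\delta_\omega^2\le RD.$$

It follows that

$$\sum_\omega q_\omega\varphi(U_\omega)e^{\theta\delta_\omega}=U\sum_\omega p_\omega c_\omega e^{\theta\delta_\omega}\le\varphi(U)-UD+4|\theta|RUD\le\varphi(U)-\frac{UD}2.$$

We also have $|dG_\omega|\le e^{\theta\delta_\omega}(|dG|+|\theta|G\,|dp|)$. Together with (8) and $\varphi(U)\le2RU$, this gives

$$\sum_\omega q_\omega V_\omega\le V-\frac12\int_0^1UD\,|dG|+2R|\theta|A. \tag{10}$$

Add $|\theta|$ times (10) to (9). The negative integral absorbs the positive one, leaving $\sum_\omega q_\omega Y_\omega\le(1+3R\theta^2)Y$. □

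We now remove the assumption on $Q_0$.

**Lemma 7** *For an integer $y\ge\ln(b+1)$, let $\mathcal E_y$ be the event that, for some $t$, both $U_{\boldsymbol w}(t)\ge e^{-y}$ and $|S_{\boldsymbol w}(t)|>32y\sqrt b$. Then $\Pr(\mathcal E_y)\le2e^{-y}$.*

**PROOF.** Since $|S_{\boldsymbol w}|\le b$, the event is empty for $y>\sqrt b/32$. Assume that $y\le\sqrt b/32$.

Let $\mathcal D$ be the event that $U_{\boldsymbol w}(t)\ge e^{-y}$ and $U_{\boldsymbol w^{(i)}}(t)\le e^{-3y}$ for some $t$ and some $i<b$. For fixed $i$ it is enough to consider the last $t$ satisfying the second inequality. This $t$ is determined by $\boldsymbol w^{(i)}$, and the conditional expectation of $U_{\boldsymbol w}(t)$ is $U_{\boldsymbol w^{(i)}}(t)$. Markov's inequality gives $\Pr(\mathcal D)\le be^{-2y}\le e^{-y}$.

Consider the chain $Q'_t=(1-e^{-4y})Q_t+e^{-4y}P$, with the corresponding functions $U'\ge U$ and $S'$. At a string $\boldsymbol u$ the forecasts of $Q'_t$ and $Q_t$ differ by at most $e^{-4y}/U_{\boldsymbol u}(t)$. On $\mathcal E_y\setminus\mathcal D$, a value of $t$ witnessing $\mathcal E_y$ therefore satisfies $|S'_{\boldsymbol w}(t)-S_{\boldsymbol w}(t)|\le be^{-y}\le1$. So $U'_{\boldsymbol w}(t)\ge e^{-y}$ and $|S'_{\boldsymbol w}(t)|\ge15y\sqrt b$.

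Apply Lemma 6 to $Q'_t$ with $R=4y$ and $\theta=\pm1/\sqrt b$. Since $2\sqrt b\le b+1\le e^y$,

$$\Pr(\mathcal E_y\setminus\mathcal D)\le2\sqrt b\;e^{12y}\,e^{y}\,e^{-15y}\le e^{-y}. \qquad\square$$

### 4.2 Competing with a Chain

We first treat strings of length up to about $\varepsilon^{-2}$.

**Lemma 8** *Let $Q_t$ be a chain on $\mathbb B^b$, $b\ge1$, and let $|\varepsilon|\sqrt b\le1/128$. There is a forecaster $F$ such that*

$$\mathrm{Loss}^\varepsilon_F(\boldsymbol w)\le\min_t\Phi^\varepsilon_{Q_t}(\boldsymbol w)+C\ln(b+1)\qquad\text{for all }\boldsymbol w\in\mathbb B^b,$$

*where $C$ is an absolute constant.*

**PROOF.** Extending the chain linearly to $Q_1/Q_1(\Lambda)$, we may assume that it ends in a probability measure $P$. Let $y_0=\lceil\ln(b+1)\rceil$, and let $N(\boldsymbol w)$ be the least integer $y\ge y_0$ such that no $\mathcal E_{y'}$ with $y'\ge y$ occurs. By Lemma 7, $\Pr(N>y)\le4e^{-y}$ for integers $y\ge y_0$. Hence $\mathbf Ee^{N/2}=O(\sqrt{b+1})$.

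For any $t$, taking $y=\max(N,\lceil-\ln U_{\boldsymbol w}(t)\rceil)$ shows that

$$|S_{\boldsymbol w}(t)|\le32\sqrt b\,\big(N-\ln U_{\boldsymbol w}(t)\big).$$

Consequently,

$$Z(\boldsymbol w):=\max_tU_{\boldsymbol w}(t)^2e^{-2\varepsilon S_{\boldsymbol w}(t)}\le e^{N/2}.$$

At a given string let $q$ and $s$ be the forecasts of the probability measures $P$ and $ZP/\mathbf EZ$. Put

$$g_\omega=\lambda^\varepsilon(\omega,q)-\tfrac12\ln(s_\omega/q_\omega).$$

Write $D(p\|q)$ for the Kullback–Leibler divergence. For every $p\in(0,1)$, (3) and Pinsker's inequality give

$$\sum_\omega p_\omega\big(g_\omega-\lambda^\varepsilon(\omega,p)\big)\ge\tfrac12D(p\|q)+\tfrac12D(p\|s)-\tfrac{|\varepsilon|}2(p-q)^2\ge0.$$

By Lemma 11(b), some forecast suffers loss at most $g_\omega$ for both $\omega$. Let $F$ issue it. Summing over the trials,

$$\mathrm{Loss}^\varepsilon_F\le\Phi^\varepsilon_P-\tfrac12\ln Z+\tfrac12\ln\mathbf EZ=\min_t\Phi^\varepsilon_{Q_t}+\tfrac12\ln\mathbf EZ. \qquad\square$$

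**Lemma 9** *Let $a\ge1$, let $\varepsilon=\pm1/k$ be admissible, and let $Q_t$ be a chain on $\mathbb B^n$ with $Q_0\ge e^{-an}$. Then some forecaster satisfies (6).*

**PROOF.** Let $b=\lfloor(k/128)^2\rfloor$. Cut the trials into $m=\lceil n/b\rceil$ blocks of length $b$, the last possibly shorter.

Let $\boldsymbol v$ be a string ending where a block starts, and let $j\ge0$ be an integer. Restrict $t$ to the interval on which $Q_t(\boldsymbol v)\le e^{-j}$. After reparametrisation, the measures $\boldsymbol w\mapsto e^jQ_t(\boldsymbol v\boldsymbol w)$ form a chain on the block. Let $F_{\boldsymbol v,j}$ be the forecaster that Lemma 8 provides for this chain and the entropies $f_{\boldsymbol v\boldsymbol u}$. If the interval is empty, use the forecast $1/2$.

To each integer sequence $0\le j_1\le\dots\le j_m\le an$ attach the expert that uses $F_{\boldsymbol v,j_i}$ in block $i$ after seeing $\boldsymbol v$. The number of experts is

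$$\binom{\lfloor an\rfloor+m}{m}\le\big(e(ab+1)\big)^m.$$

Fix $\boldsymbol x$ and $t$. Let $\boldsymbol v_i$ be the prefix preceding block $i$, and let $\boldsymbol v_{m+1}=\boldsymbol x$. The numbers $j_i=\lfloor-\ln Q_t(\boldsymbol v_i)\rfloor$ specify one of the experts. Its loss in block $i$ is at most

$$\Phi^\varepsilon_{Q_t}(\boldsymbol v_{i+1})-\Phi^\varepsilon_{Q_t}(\boldsymbol v_i)+1+C\ln(b+1).$$

Since $\Phi^\varepsilon_{Q_t}(\Lambda)\ge0$, its total loss is at most $\Phi^\varepsilon_{Q_t}(\boldsymbol x)+O(m\ln(b+1))$.

By Lemma 11(c), merging the experts with equal weights costs at most $2m\ln(e(ab+1))$ more. Finally, $m=O(nk^{-2}+1)$ and $b\le k^2$. □

### 4.3 Tightness of the Bound

The construction uses the leftmost-random-string idea of Hutter and Muchnik [HM07].

**PROOF of Proposition 4** For $\boldsymbol z\in\mathbb B^n$, let $\nu_{\boldsymbol z}$ give mass $2^{1-n}$ to each string in $\mathbb B^n$ that is lexicographically at most $\boldsymbol z$, and mass $2^{-n}$ to each of the others. Its forecast before the bit $z_i$ is $1/(2+y)$ if $z_i=0$ and $(1+y)/(3+y)$ if $z_i=1$, where $y=0.z_{i+1}\ldots z_n+2^{i-n}$.

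Up to $O(1)$, the square loss of $\nu_{\boldsymbol z}$ on $\boldsymbol z$ is therefore the sum of $g$ over the first $n$ shifts of any infinite extension of $\boldsymbol z$, where

$$g(z_1z_2\ldots)=\begin{cases}1/(2+y)^2&\text{if }z_1=0,\\4/(3+y)^2&\text{if }z_1=1,\end{cases}\qquad y=0.z_2z_3\ldots.$$

Under fair coin tossing the mean of $g$ is $\frac12(\frac16+\frac13)=\frac14$.

We use the following central limit theorem [PP90, Ch. 4]. Sums of a Hölder function along the Bernoulli shift are asymptotically normal on the scale $\sqrt n$. The limiting variance is positive unless the function is cohomologous to a constant, in which case its average over every periodic orbit equals its mean. The average of $g$ over the orbit of $0101\ldots$ is $\frac12(\frac9{64}+\frac9{25})\ne\frac14$.

Call $\boldsymbol z$ *good* if $\mathrm{Loss}_{\nu_{\boldsymbol z}}(\boldsymbol z)\ge n/4+\sqrt n$. This property is decidable, and for large $n$ the fraction of good strings is bounded away from zero.

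Let $\zeta$ be the universal mixture (5) with weights $2^{-\mathrm{KP}(\boldsymbol y)}(|\boldsymbol y|+1)^{-8}$, so that $\zeta(1^n0)\le n^{-8}$. Call $\boldsymbol z$ *spoiled* if $\zeta(1^n0\boldsymbol v)>n^{-4}2^{-|\boldsymbol v|}$ for some prefix $\boldsymbol v$ of $\boldsymbol z$. The spoiled strings are enumerable and form a fraction at most $n^{-4}$.

For all $n\ge n_0\ge2$ there is thus a least good unspoiled string $\boldsymbol z_n$. It can be approximated from the left, so $\nu_{\boldsymbol z_n}$ is semi-computable from below uniformly in $n$. Let $\tilde\nu_n$ be the image of $\nu_{\boldsymbol z_n}$ under $\boldsymbol z\mapsto1^n0\boldsymbol z000\ldots$. Then

$$\xi=\frac13\Big(\zeta+\sum_{n\ge n_0}n^{-2}\tilde\nu_n\Big)$$

is a universal mixture.

On the last $n$ bits of $\boldsymbol x=1^n0\boldsymbol z_n$, its forecasts differ from those of $\nu_{\boldsymbol z_n}$ by at most $n^{-2}$. Hence $\mathrm{Loss}_\xi(\boldsymbol x)\ge n/4+\sqrt n-O(1)$. The forecaster that says 1 until it has seen a zero, and $1/2$ afterwards, loses $n/4+1$. Since $|\boldsymbol x|=2n+1$, the proposition follows. □

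**Remark 10** By the ergodic theorem, we may also require a good string to have a frequency of ones above $0.49$ and an average forecast below $0.42$. Indeed, the mean forecast is $\frac12(\ln\frac32+1-2\ln\frac43)\approx0.415$. So a universal mixture can be badly calibrated on half of a long string, and Theorem 1 holds in spite of this.

## References

[Bau14] B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. In *Proceedings of STACS*, 2014.

[BK26] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[CK01] M. Christ and A. Kiselev. Maximal functions associated to filtrations. *Journal of Functional Analysis*, 179, 2001.

[CKZV10] A. Chernov, Y. Kalnishkan, F. Zhdanov, and V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 411, 2010.

[Daw85] A. P. Dawid. Calibration-based empirical probability. *Annals of Statistics*, 13, 1985.

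[EHS26] A. Ebtekar, M. Hutter, and D. J. Sutherland. Understanding generalization requires universal induction. arXiv:2609.34458, 2026.

[Gác05] P. Gács. Uniform test of algorithmic randomness over a general space. *Theoretical Computer Science*, 341, 2005.

[HM07] M. Hutter and An. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 382, 2007.

[Hut03] M. Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *Journal of Machine Learning Research*, 4, 2003.

[Kal02] Y. Kalnishkan. General linear relations between different types of predictive complexity. *Theoretical Computer Science*, 271, 2002.

[KLST23] R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: forecasting for an unknown agent. In *Proceedings of COLT*, 2023.

[KVV05] Y. Kalnishkan, V. Vovk, and M. V. Vyugin. How many strings are easy to predict? *Information and Computation*, 201(1):55–71, 2005.

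[LHG11] T. Lattimore, M. Hutter, and V. Gavane. Universal prediction of selected bits. In *Proceedings of ALT*, 2011.

[LLR26] J. Liu, H. Luo, and L. J. Ratliff. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.

[LV97] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 1997.

[PP90] W. Parry and M. Pollicott. *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics*. Astérisque 187–188, 1990.

[Rei08] J. Reimann. Effectively closed sets of measures and randomness. *Annals of Pure and Applied Logic*, 156, 2008.

[Sav71] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66, 1971.

[Sol78] R. J. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24, 1978.

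[Vov15] V. Vovk. The fundamental nature of the log loss function. In *Fields of Logic and Computation II*. Springer, 2015.

[VW98] V. Vovk and C. J. H. C. Watkins. Universal portfolio selection. In *Proceedings of COLT*, 1998.

[Wen04] J. Wenzel. The UMD constants of the summation operators. *Quaestiones Mathematicae*, 27, 2004.

## Appendix A: Randomness Deficiency

For strings of length $n$, a forecaster is a point of the cube $[0,1]^{2^n-1}$. A *test* is a function $T(\boldsymbol x,F)\in[0,+\infty]$, semi-computable from below jointly in $\boldsymbol x$ and $F$, such that

$$\sum_{\boldsymbol x\in\mathbb B^n}P_F(\boldsymbol x)\,T(\boldsymbol x,F)\le1\qquad\text{for all }n\text{ and }F,$$

with the convention $0\cdot\infty=0$. By a theorem of Levin and Gács (see [Gác05]), there is a test that dominates every test up to a constant factor. Its natural logarithm is $\mathbf d(\boldsymbol x\mid F)$.

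## Appendix B: The Perturbed Games

Part (c) below is the Aggregating Algorithm [VW98], derived in the manner of [CKZV10].

**Lemma 11** *Let $\lambda$ be a smooth scoring rule and $|\varepsilon|\le1/2$.*

*(a) For all $p,q\in[0,1]$,*

$$\sum_\omega\sqrt{p_\omega q_\omega}\,\exp\Big(\frac\varepsilon2\big(\lambda(\omega,q)-\lambda(\omega,p)\big)\Big)\le1.$$

*(b) If real numbers $g_0,g_1$ satisfy $\sum_\omega q_\omega(g_\omega-\lambda^\varepsilon(\omega,q))\ge0$ for all $q\in(0,1)$, then some $q$ has $\lambda^\varepsilon(\omega,q)\le g_\omega$ for both $\omega$.*

*(c) Let real-valued functions $L_j$ vanish at $\Lambda$ and satisfy (4) for $\lambda^\varepsilon$, and let $\pi_j>0$ sum to 1. Then $-2\ln\sum_j\pi_je^{-L_j/2}$ has the same properties. In particular, it dominates the loss of some forecaster.*

**PROOF.** (a) Put $\delta_\omega=\lambda(\omega,q)-\lambda(\omega,p)$ and $\rho=\sum_\omega(\sqrt{p_\omega}-\sqrt{q_\omega})^2$. Then $\sum_\omega\sqrt{p_\omega q_\omega}=1-\rho/2$ and $\delta_\omega^2\le(p-q)^2\le\rho$. The identity

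$$2\sqrt{p_\omega q_\omega}=p_\omega+q_\omega-(\sqrt{p_\omega}-\sqrt{q_\omega})^2$$

and (3) give $|\sum_\omega\sqrt{p_\omega q_\omega}\,\delta_\omega|\le\rho$. So the sum in (a) is at most

$$1-\frac\rho2+\frac{|\varepsilon|\rho}2+\frac{\varepsilon^2\rho}4\le1.$$

(b) The function $\lambda^\varepsilon(1,q)-\lambda^\varepsilon(0,q)$ takes every real value on $(0,1)$. Choose $q$ for which the two differences $g_\omega-\lambda^\varepsilon(\omega,q)$ are equal. Their common value is non-negative by assumption.

(c) Fix $\boldsymbol u$. Let $p^j$ be the forecast given by (4) for $L_j$, and let $\pi'_j$ be the weights proportional to $\pi_je^{-L_j(\boldsymbol u)/2}$ that sum to 1. The increments of the new function are at least

$$g_\omega=-2\ln\sum_j\pi'_je^{-\lambda^\varepsilon(\omega,p^j)/2}.$$

By (a), $\sum_\omega q_\omega\exp((\lambda^\varepsilon(\omega,q)-g_\omega)/2)\le1$ for all $q\in(0,1)$. Jensen's inequality gives the hypothesis of (b), and (4) follows. □
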